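# A Square-Root Threshold and Gaussian Copula Bounds for Typical Multi-Treatment Interventions under Low-Information Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of $k$ confounded treatments can be intervened on before observational data cease to determine the result. The treatments are finite-valued and have a known causal order. An unobserved $U$ accounts for all confounding, and each target value has probability at least $\eta$ given $U$ and the earlier treatments. No factor model, outcome model or copula is assumed.

Averaged over sets of $s$ treatments, the worst-case total variation bias of the g-formula is at most $34\sqrt{s(s+I)/(\eta k)}$, where $I$ is the mutual information between $U$ and the treatments. For information budgets between $1$ and $k$, this order is optimal at every observed law whose propensities and outcome probabilities stay away from 0 and 1, even if the latent variable model is known. For fixed $\eta$ and $I=o(\sqrt k)$, the threshold for typical sets is therefore $s\asymp\sqrt k$.

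At the threshold, the intervention distributions of all but a vanishing fraction of sets asymptotically obey a Gaussian copula bound whose center and parameter are observable. The center is a new, compensated g-formula. The parameter cannot be reduced when an observable sum of propensity odds concentrates.

## 1 Introduction

Wang and Blei (2019) argued that many causes with a common source of confounding are easier to study than one. Counterexamples soon showed that joint effects need not be identified, even when the latent variable model is (D'Amour, 2019; Ogburn et al., 2019). Grimmer et al. (2023) questioned whether fitting that model improves on naive regression.

Zheng, D'Amour and Franks (2021) redirected the debate toward how much can be learned. They obtained explicit bounds on causal effects under three assumptions: the law of the confounder given the treatments is identified, this law is Gaussian, and a Gaussian copula links the confounder to the outcome. Their simulations suggested that the bounds survive other copulas. They listed non-Gaussian and discrete confounders as directions for further work.

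It is natural to wonder whether such bounds come from the Gaussian model or from the multiplicity of the treatments. In a linear Gaussian model with one factor, unit noise and common loading $b$, their bound for shifting $s$ of $k$ treatments by one unit is $sb/\sqrt{1+kb^2}\approx s/\sqrt k$ residual standard deviations. We show that both the scale $s/\sqrt k$ and the Gaussian form of the bound persist without any of the three assumptions.

In their place we use uniform positivity and a limit on the information that the treatments carry about the confounder. The treatments are finite-valued and may cause one another in a known order. The outcome may depend on them and on the confounder in any way. Our guarantees cover most sets of $s$ treatments, and the exceptional sets do not depend on the outcome. In factor models with exchangeable loadings, the bias bound holds in expectation for every prespecified set.

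Section 2 gives the setting and reviews earlier work. Section 3 finds the order of the confounding bias. Section 4 derives the Gaussian copula bound and shows when it is attained. Section 5 covers calibration, and Section 6 states what remains open. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Setup

Let $T=(T_1,\dots,T_k)$ be finite-valued treatments listed in a causal order. If no treatment causes another, any order will do. Let $Y$ be a real outcome, and let $U$ be unobserved, with values in a standard Borel space. Baseline covariates are conditioned on throughout. Fix a target value $a_j$ for each treatment, and let $\nu_j$ be the point mass at $a_j$.

A *latent variable model* $M$ consists of a law for $U$ and kernels $P_j(\cdot\mid t_{<j},u)$. An *outcome kernel* is a conditional law $K(\cdot\mid t,u)$.

**Assumption 1 (Latent ignorability).** The observational law $P$ arises by drawing $U$, then each $T_j$ from $P_j$, then $Y$ from $K$. For $S\subseteq\{1,\dots,k\}$, the law $Q_S$ under $do(T_S=a_S)$ arises by replacing $P_j$ with $\nu_j$ for $j\in S$.

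**Assumption 2 (Positivity).** For all $j$, $p_j:=P_j(a_j\mid T_{<j},U)\ge\eta>0$.

Write $\bar P_j$ for the observed law of $T_j$ given $T_{<j}$, and $\bar p_j=\bar P_j(a_j\mid T_{<j})$ for the observed propensity. Write $\pi(\cdot\mid t)$ for the law of $U$ given $T=t$ under $P$. Let $I=I(U;T)$ be the mutual information under $P$, in nats. We put $\delta=s/k$, and $\operatorname{avg}_S$ denotes the average over all sets of size $s\ge1$. Total variation distance, $\mathrm{TV}$, takes values in $[0,1]$.

### 2.2 Sensitivity Analysis with Many Treatments

Point identification is available under extra structure. Examples include null treatments or auxiliary variables (Miao et al., 2023), proxy conditions (Wang and Blei, 2021), parametric binary outcomes (Kong et al., 2022), and identifiable finite mixtures with a parametrized outcome (Saha et al., 2026).

The closest nonparametric results concern a subset of the causes when the confounder can be recovered exactly (Wang and Blei, 2019; Adams and Hansen, 2024). Adams and Hansen treat one cause among infinitely many conditionally independent ones, and give finite-sample bounds for separated mixtures. We need neither recovery nor conditional independence, and we let the subset grow.

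Information constraints on confounding appear in Geiger et al. (2014) and Jiang et al. (2023). The bounds of Jiang et al. close as the entropy of the confounder tends to zero. Ours can close while the information tends to infinity.

We borrow three ideas from other fields:

- splitting a kernel along a minorization (Athreya and Ney, 1978; Nummelin, 1978);
- the square-root law, by which $o(\sqrt k)$ random alterations of $k$ noisy symbols are undetectable (Bash et al., 2013);
- the Gaussian limit of many composed weak testing problems (Dong et al., 2022).

### 2.3 Partial Identification and Two g-Formulas

Fix the observed law of $(T,Y)$ and a model $M$ that reproduces the law of $T$. The *ignorance region* $\Theta_S(M,B)$ is the set of values of $Q_S(Y\in B)$ over all outcome kernels that reproduce the law of $Y$ given $T$. It is an interval. It describes what remains unknown when the latent variable model is known and the copula is unrestricted.

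The g-formula that ignores $U$ (Robins, 1986) is

$$N_S(Y\in B)=\sum_t P(Y\in B\mid T=t)\prod_{j\in S}\nu_j(t_j)\prod_{j\notin S}\bar P_j(t_j\mid t_{<j}).$$

For $\delta\le\eta/2$, we define the *compensated g-formula*

$$G_S(Y\in B)=\sum_t P(Y\in B\mid T=t)\prod_{j\in S}\nu_j(t_j)\prod_{j\notin S}\frac{\bar P_j(t_j\mid t_{<j})-\delta\nu_j(t_j)}{1-\delta}.$$

It offsets the $s$ forced values by slightly lowering every other propensity. Both formulas involve only the observed law.

We also regard $N_S$ and $G_S$ as laws of $(U,T)$. To do so, draw $T$ from the displayed product and then $U$ from $\pi(\cdot\mid T)$.

## 3 Confounding Bias without a Factor Model

### 3.1 An Upper Bound

Positivity lets us write

$$P_j=\delta\nu_j+(1-\delta)R_j,\qquad R_j=\frac{P_j-\delta\nu_j}{1-\delta}.$$

Nature thus behaves as if it flagged each treatment with probability $\delta$ and forced the flagged ones to their targets. Every observational study satisfying Assumption 2 contains this randomized experiment, with the flags unrecorded.

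Let $C_S$ be the law of $(U,T)$ in the arm where the flagged set is $S$. It uses $\nu_j$ on $S$ and $R_j$ elsewhere. When $I$ is small relative to $k/s$, the flags can be imputed from the treatments alone, so most arms are nearly identified.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\delta\le\eta/2$. Put $e_k=\sqrt s\,e^{-\eta k/24}$. Then*

$$\operatorname{avg}_S\mathrm{TV}(C_S,G_S)\le20\sqrt{\frac{sI}{\eta k}}+12e_k. \tag{1}$$

*For every event $E$ determined by $(U,T)$,*

$$\max\{\operatorname{avg}_S C_S(E),\ \operatorname{avg}_S G_S(E)\}\le10P(E)+12e_k. \tag{2}$$

Proof. See Appendix A.1.

The arm $C_S$ differs from the intervention $Q_S$ by $O(\delta)$ at each of $k-s$ steps. Accounting for that difference gives the first theorem.

**Theorem 1.** *Under Assumptions 1 and 2, for all $1\le s\le k$,*

$$\operatorname{avg}_S\ \sup_{K,B}\big|Q_S(Y\in B)-N_S(Y\in B)\big|\ \le\ \operatorname{avg}_S\mathrm{TV}(Q_S,N_S)\ \le\ 34\sqrt{\frac{s(s+I)}{\eta k}}.$$

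Proof. See Appendix A.2.

For fixed $\eta$, the bias vanishes for most sets whenever $s=o(\min\{\sqrt k,k/I\})$.

The order of the quantifiers matters, because any one outcome may respond to few sets. Here the supremum is inside the average, so the outcome may be tailored to $S$. Some exceptional sets are unavoidable: one binary confounder of $T_1$ can bias every intervention that includes $T_1$. Symmetry removes the need to average over sets.

**Corollary 1.1.** *Let $\beta_1,\dots,\beta_k$ be exchangeable loadings, independent of $U$. Given the loadings and $U$, let the treatments be independent and binary, with none causing another and $P(T_j=1\mid U)=f(U,\beta_j)\ge\eta$. Suppose Assumption 1 holds and $I\le h$ for every realization of the loadings. Take all $a_j=1$. Then every fixed $S$ of size $s$ satisfies*

$$E_\beta\sup_{K,B}\Big|Q_S(Y\in B)-E\big[P(Y\in B\mid T_S=a_S,T_{-S})\big]\Big|\le68\sqrt{\frac{s(s+h)}{\eta k}}.$$

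Proof. See Appendix A.2.

### 3.2 Sharpness of the Bound

The rate cannot be improved at any nondegenerate observed law.

**Theorem 2.** *Fix $\kappa\in(0,1/2]$. Take any observed law and event $B$ for which all $\bar p_j$ and all $P(Y\in B\mid T=t)$ lie in $[\kappa,1-\kappa]$. Let $1\le s\le k$, $1\le h\le k$ and $\Delta=\sqrt{s(s+h)/k}$. There is a latent variable model $M$ that reproduces the law of $T$, has $I\le h$ and satisfies Assumption 2 with $\eta=\kappa/2$, such that for every $S$ of size $s$:*

1. *$\Theta_S(M,B)$ has length at least $c_\kappa\min(1,\Delta)$, where $c_\kappa>0$ depends only on $\kappa$.*
2. *For each $\gamma\in(0,1/2)$, $\Theta_S(M,B)\supseteq[\gamma,1-\gamma]$ once $\Delta$ exceeds a constant depending only on $\kappa$ and $\gamma$.*

Proof. See Appendix A.3.

The model $M$ may let treatments affect one another, as Assumption 1 permits. With $h=1$, it uses one scalar confounder, and it leaves $Q_S(Y\in B)$ essentially unrestricted when $s/\sqrt k\to\infty$.

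The analyst in Theorem 2 knows $M$, whereas the analyst in Theorem 1 does not. In the worst case over an information budget, identifying the latent variable model therefore improves the average identification error by at most a factor depending on $\kappa$.

## 4 The Gaussian Copula at the Threshold

### 4.1 A Bound for Every Copula

We now let $k\to\infty$ with $s=O(\sqrt k)$. All laws may change with $k$. Define

$$\Psi_c(x)=\Phi\big(\Phi^{-1}(x)+c\big),\qquad V=\frac{s^2}{k^2}\sum_{j=1}^k\frac{1-\bar p_j}{\bar p_j}.$$

The map $\Psi_c$ is the distortion produced by an extremal Gaussian copula when the confounder moves by $c$ conditional standard deviations. The variable $V$ is a function of the observed treatments.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\eta$ fixed, $s=O(\sqrt k)$ and $I=o(\sqrt k)$. Let $c\ge0$ satisfy $P(V>c^2+\gamma)\to0$ for every $\gamma>0$. There are numbers $\varepsilon_S\ge0$, not depending on the outcome kernel, with $\operatorname{avg}_S\varepsilon_S\to0$, such that for every outcome kernel and every $B$,*

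$$\Psi_{-c}\big(G_S(Y\in B)\big)-\varepsilon_S\ \le\ Q_S(Y\in B)\ \le\ \Psi_c\big(G_S(Y\in B)\big)+\varepsilon_S. \tag{3}$$

Proof. See Appendix A.4.

The confounder may be discrete, multimodal or unidentified. The normal distribution enters through the accumulated effect of the $k-s$ small compensations.

When $s\asymp\sqrt k$, the condition $I=o(\sqrt k)$ cannot be weakened to $I=O(\sqrt k)$. This follows from part 2 of Theorem 2, with $h$ a large multiple of $\sqrt k$.

### 4.2 Gaussian Copulas Attain the Bound

Write $F(y\mid t)=P(Y\le y\mid T=t)$.

**Theorem 4.** *Take any sequence of observed treatment laws with $\bar p_j\ge\kappa>0$, $s=O(\sqrt k)$ and $V\to c^2>0$ in probability. Let $h_k\to\infty$, however slowly. For large $k$, there is a model $M$ with a scalar confounder that reproduces the law of $T$, has $I\le h_k$, satisfies Assumption 2 with $\eta=\kappa/2$, and has the following property.*

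*Given any observed outcome law $F$, link $Y$ to $U$ given $T$ by the Gaussian copula with correlation $\rho$. Then*

$$\operatorname{avg}_S\ \sup_{F,\ y,\ |\rho|\le1}\Big|Q_S(Y\le y)-\sum_tG_S(t)\,\Psi_{\rho c}\big(F(y\mid t)\big)\Big|\to0. \tag{4}$$

Proof. See Appendix A.5.

In this model the $s$ forced values are mistaken for a shift of the confounder by $c$ conditional standard deviations. Thus $c$ plays the role of $\|\Sigma_{u|t}^{-1/2}(\mu_{u|t_1}-\mu_{u|t_2})\|_2$ in Zheng et al. (2021).

**Corollary 4.1.** *In Theorem 4, let $h_k=o(\sqrt k)$. For all but a vanishing fraction of sets $S$, the endpoints of $\Theta_S(M,(-\infty,y])$ equal $\Psi_{\pm c}(G_S(Y\le y))+o(1)$. This holds uniformly over $y$ and over observed outcome laws for which $F(\cdot\mid t)$ is the same for all $t$ with $t_S=a_S$.*

Proof. Combine (3) with (4) at $\rho=\pm1$. ∎

So $c$ cannot be reduced in (3). For these outcome laws, Gaussian copulas are asymptotically extremal among all copulas. The compensation cannot be dropped either.

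**Corollary 4.2.** *In Theorem 4, there is an observed outcome law for which $\rho=1$ gives*

$$Q_S(Y\le y)=\Psi_{\sqrt2\,c}\big(N_S(Y\le y)\big)+o(1)$$

*for each $y$ and all but a vanishing fraction of sets $S$. Hence (3) is false with $N_S$ in place of $G_S$.*

Proof. See Appendix A.6.

## 5 Calibration and Robustness

The limiting bounds in (3) contain no sensitivity parameter. The untestable quantities $\eta$ and $I$ affect only the remainder. A confounder with $r$ classes has $I\le\log r$. For continuous confounders, a standard covering argument (as in Yang and Barron, 1999) gives the following.

**Proposition 2.** *Let $U\in[0,1]^m$ and $L>0$. If $\mathrm{KL}(P_j(\cdot\mid t_{<j},u)\,\|\,P_j(\cdot\mid t_{<j},u'))\le L^2\|u-u'\|_\infty^2$ always holds, then $I\le m\log(1+L\sqrt k)+1$.*

Proof. See Appendix A.7.

If $L$ is at most polynomial in $k$, the information condition of Theorem 3 thus allows $m=o(\sqrt k/\log k)$ confounders with unknown nonlinear effects.

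Consider the comparison of an intervention with the status quo. The limiting bounds fix the sign of the effect when

$$\big|\Phi^{-1}(G_S(Y\in B))-\Phi^{-1}(P(Y\in B))\big|>c.$$

For example, if all propensities equal $1/2$ and $s/\sqrt k\to1/4$, then $c=1/4$. A compensated risk of $0.30$ then gives the limiting interval $[0.22,0.39]$.

## 6 Discussion

Under uniform positivity, and with $o(\sqrt k)$ nats of confounding information, a large collection of treatments protects most interventions on $o(\sqrt k)$ of them. Far beyond that scale it need offer no protection. At that scale, the uncertainty has the form that Zheng et al. (2021) adopted as a working model.

Three limitations remain.

1. If the outcome depends on treatments outside $S$, the attainable values in (4) can fill a strictly smaller interval than (3). We have not found the exact region in that case.
2. Our results concern identification. Estimating $N_S$ or $G_S$ for large $s$ will require models for the observed data, and our constants are too crude to certify (3) at moderate $k$.
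3. We require finite-valued treatments and uniform positivity. The latter excludes logistic models with unbounded factors.

## Appendix A: Theory

Throughout, put

$$r_j=\frac{1\{T_j=a_j\}}{p_j},\qquad\bar r_j=\frac{1\{T_j=a_j\}}{\bar p_j},\qquad z_j=\bar r_j-1,\qquad\chi_j=\frac1{\bar p_j}-1.$$

The probabilities of $\{Y\in B\}$ under $Q_S$, $N_S$ and $G_S$ are the integrals $Q_S\varphi$, $N_S\varphi$ and $G_S\varphi$ of the single function $\varphi(u,t)=K(B\mid t,u)\in[0,1]$. For upper bounds it therefore suffices to compare laws of $(U,T)$.

### A.1 Proof of Proposition 1

**Step 1: independent flags.** Let $\xi_1,\dots,\xi_k$ be independent Bernoulli($\delta$) variables, and let $S=\{j:\xi_j=1\}$. Define $C_S$ and $G_S$ with this same $\delta$, whatever the size of $S$. Let $\mathbb C$ and $\mathbb G$ be the laws of $(\xi,U,T)$ when $(U,T)$ is drawn from $C_S$ and from $G_S$, respectively. Multiplying kernels gives

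$$\mathbb C(\xi,du,t)=P(du,t)\prod_j(\delta r_j)^{\xi_j}(1-\delta r_j)^{1-\xi_j}.$$

The same formula holds for $\mathbb G$ with $\bar r_j$ in place of $r_j$. Under both laws, then, $(U,T)\sim P$ and the flags are conditionally independent. Hence

$$\mathrm{KL}(\mathbb C\|\mathbb G)=\sum_jE_P\,\mathrm{KL}\big(\mathrm{Bern}(\delta r_j)\,\|\,\mathrm{Bern}(\delta\bar r_j)\big).$$

Let $\bar R_j=(\bar P_j-\delta\nu_j)/(1-\delta)$. Expanding the logarithms shows that the $j$th divergence has conditional mean, given $(U,T_{<j})$, equal to

$$(1-\delta)\,\mathrm{KL}(R_j\|\bar R_j)-\mathrm{KL}(P_j\|\bar P_j).$$

Put $H_x=xP_j+(1-x)\bar P_j$. Taylor's formula gives

$$\mathrm{KL}(P_j\|\bar P_j)=\int_0^1(1-x)\sum_{t_j}\frac{(P_j-\bar P_j)^2}{H_x}\,dx.$$

The quantity $(1-\delta)\mathrm{KL}(R_j\|\bar R_j)$ is the same integral with denominator $H_x-\delta\nu_j$. By positivity, $H_x-\delta\nu_j\ge(1-\delta/\eta)H_x$. The conditional mean is therefore at most $\frac{\delta}{\eta-\delta}\mathrm{KL}(P_j\|\bar P_j)$.

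The chain rule gives $\sum_jE_P\mathrm{KL}(P_j\|\bar P_j)=I$. So $\mathrm{KL}(\mathbb C\|\mathbb G)\le2\delta I/\eta$, and Pinsker's inequality yields

$$\mathrm{TV}(\mathbb C,\mathbb G)\le\sqrt{\delta I/\eta}. \tag{5}$$

**Step 2: exactly $s$ flags.** The event $|S|=s$ has probability $b\ge(8s)^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1). Given this event, $S$ is uniform.

Split the indices into blocks $J_1,J_2$, each of size at least $k/3$. Under $P$, the variables $\eta r_j$ and $\eta\bar r_j$ lie in $[0,1]$. They have conditional mean $\eta$ given $(U,T_{<j})$ and given $T_{<j}$, respectively. By the multiplicative Chernoff bound, the event

$$\mathcal E=\Big\{\textstyle\sum_{J_i}r_j\ge k/6\ \text{ and }\ \sum_{J_i}\bar r_j\ge k/6\ \text{ for }i=1,2\Big\}$$

satisfies $P(\mathcal E^c)\le4e^{-\eta k/24}$.

Given $(U,T)$, write the two laws of the flags blockwise as $\mu=\mu_1\otimes\mu_2$ and $\bar\mu=\bar\mu_1\otimes\bar\mu_2$. All flag probabilities are at most $1/2$. On $\mathcal E$, the number of flags in either block thus has variance at least $s/12$ under either law.

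By Fourier inversion, each atom of a sum of independent Bernoulli variables with variance $\sigma^2$ is at most

$$\frac1{2\pi}\int_{-\pi}^\pi e^{-\sigma^2(1-\cos\theta)}d\theta\le\frac1\sigma.$$

Use the identity $\mu-\bar\mu=(\mu_1-\bar\mu_1)\otimes\mu_2+\bar\mu_1\otimes(\mu_2-\bar\mu_2)$. On $\mathcal E$ it gives

$$\sum_{|\xi|=s}|\mu(\xi)-\bar\mu(\xi)|\le\sqrt{12/s}\,\big(\|\mu_1-\bar\mu_1\|_1+\|\mu_2-\bar\mu_2\|_1\big)\le2\sqrt{12/s}\,\|\mu-\bar\mu\|_1.$$

The left side of (1) equals $(2b)^{-1}E_P\sum_{|\xi|=s}|\mu(\xi)-\bar\mu(\xi)|$. It is therefore at most $2\sqrt{96}\,\mathrm{TV}(\mathbb C,\mathbb G)+4\sqrt8\,e_k$. With (5), this proves (1).

Likewise,

$$\operatorname{avg}_SC_S(E)=b^{-1}E_P\big[1_E\,\mu(|\xi|=s)\big]\le\sqrt{96}\,P(E)+4\sqrt8\,e_k.$$

The same holds for $G_S$, which proves (2). ∎

### A.2 Proofs of Theorem 1 and Corollary 1.1

If $\delta>\eta/2$, the stated bound exceeds one. Otherwise $(1-\delta)^2\ge1-\eta$, and so

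$$\mathrm{KL}(R_j\|P_j)\le\sum_{t_j}\frac{(R_j-P_j)^2}{P_j}=\frac{\delta^2}{(1-\delta)^2}\Big(\frac1{p_j}-1\Big)\le\frac{\delta^2}\eta.$$

The chain rule and Pinsker's inequality give $\mathrm{TV}(Q_S,C_S)\le s/\sqrt{2\eta k}$ for every $S$. The same argument with $\bar P_j$ and $\bar R_j$ gives the same bound for $\mathrm{TV}(G_S,N_S)$.

Since $\sqrt x\,e^{-x/24}\le2.11$, we have $12e_k\le25.4\,s/\sqrt{\eta k}$. Now (1) and the triangle inequality give

$$\operatorname{avg}_S\mathrm{TV}(Q_S,N_S)\le\frac{27s+20\sqrt{sI}}{\sqrt{\eta k}}\le34\sqrt{\frac{s(s+I)}{\eta k}}.$$

For the corollary, let $\tilde Q_S$ draw $T$ from $Q_S$ and then $U$ from $\pi(\cdot\mid T)$. Under $Q_S$, the vector $T_{-S}$ has its observational law, so the regression functional equals $\tilde Q_S\varphi$. Moreover,

$$\mathrm{TV}(Q_S,\tilde Q_S)\le\mathrm{TV}(Q_S,N_S)+\mathrm{TV}(N_S,\tilde Q_S)\le2\,\mathrm{TV}(Q_S,N_S).$$

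The left side does not involve the ordering of the treatments. By exchangeability, its expectation is the same for every set of size $s$. Apply Theorem 1. ∎

### A.3 Proof of Theorem 2

**A family of compatible models.** Let $b_j=b_j(T_{<j},U)$ satisfy $|b_j|\le\kappa/2$ and $E[b_j\mid T_{<j}]=0$. The expectation involves only the first $j-1$ kernels, so we may define recursively

$$P_j=\bar P_j+b_j(\nu_j-\bar P_j),\qquad\text{that is,}\qquad P_j/\bar P_j=1+b_jz_j. \tag{6}$$

These kernels reproduce the law of $T$. They satisfy $p_j\ge\kappa/2$, $|z_j|\le1/\kappa$ and $|b_jz_j|\le1/2$. Bounding KL by the chi-squared divergence gives

$$I\le\kappa^{-1}\sum_jEb_j^2. \tag{7}$$

Under $Q_S$ we have $z_j=\chi_j\ge\kappa$ for $j\in S$. Let $q(\cdot\mid t)$ be the law of $U$ given $T=t$ under $Q_S$.

**Reduction to separating $q$ from $\pi$.** Fix $t$ and put $\mu=P(Y\in B\mid T=t)$. Every $\varphi\in[0,1]$ with $\int\varphi\,d\pi(\cdot\mid t)=\mu$ arises from a compatible outcome kernel. Indeed, choose $B$ with probability $\varphi(u)$ and $B^c$ otherwise, then draw $Y$ from its observed conditional law on the chosen set.

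For a set $D$ of confounder values, the functions $\varphi=\mu\pm\kappa(1_D-\pi(D))$ are admissible. Their $q$-integrals differ by $2\kappa(q(D)-\pi(D))$. If $\pi(D)\le\kappa$, we may instead take $\varphi$ equal to 1 on $D$, or equal to 0 on $D$, and constant elsewhere. It thus suffices to find sets $D$, depending on $t$, with the following properties.

- (a) With $Q_S$-probability at least $1/2$, $q(D)-\pi(D)\ge c'_\kappa\min(1,\Delta)$.
- (b) For $\Delta$ large, with $Q_S$-probability at least $1-\gamma$, both $q(D)\ge1-\gamma$ and $\pi(D)\le\kappa$.

Property (a) gives part 1. Property (b) and convexity give part 2 with $2\gamma$ in place of $\gamma$.

**Case $s\ge h$.** Here $\Delta\le\sqrt2\,s/\sqrt k$. Take $U$ uniform on $[0,1]$ and

$$b_j=\lambda(U-m_j),\qquad m_j=E[U\mid T_{<j}],\qquad\lambda=\frac\kappa{2\sqrt k}.$$

By (7), $I\le1$. By (6),

$$q(u\mid t)\propto\prod_{j\notin S}(1+b_jz_j),\qquad\pi(u\mid t)\propto q(u\mid t)\,w(u),\qquad w(u)=\prod_{j\in S}(1+b_jz_j).$$

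Differentiating in $u$ gives

$$(\log w)'\ge\frac{\kappa^2s}{3\sqrt k},\qquad|(\log q)'|\le|X|+\frac12,\qquad\text{where }X=\lambda\sum_{j\notin S}z_j.$$

Under $Q_S$, given $U$ and the past, each $z_j$ with $j\notin S$ has mean $b_j\chi_j$ and second moment at most $\kappa^{-2}$. Hence $E|X|\le k\lambda^2/\kappa+\lambda\sqrt k/\kappa\le1$. With probability at least $1-\gamma$, we therefore have $|(\log q)'|\le2/\gamma$ on $[0,1]$, and so $q\le e^{2/\gamma}$.

On that event, change coordinates to $x=\int_0^uq$. Then $q$ becomes uniform, and $\pi$ has a density whose logarithmic derivative is at least

$$\beta=e^{-2/\gamma}\,\frac{\kappa^2s}{3\sqrt k}.$$

Likelihood ratio ordering gives $\pi([0,x])\le(e^{\beta x}-1)/(e^\beta-1)$.

Taking $\gamma=1/2$ and $D=[0,1/2]$ gives $q(D)-\pi(D)\ge\frac12\tanh(\beta/4)$, which proves (a). Taking $D=[0,1-\gamma]$ gives $\pi(D)\le e^{-\beta\gamma}$, which proves (b).

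**Case $s<h$.** Here $\Delta\le\sqrt{2sh/k}$. Take $U$ uniform on $\{-1,1\}^k$, $b_j=\lambda U_j$ and $\lambda=(\kappa/2)\sqrt{h/k}$. Then $I\le h$ by (7).

Under both $q$ and $\pi$, the coordinates of $U$ are independent. For $j\in S$, the mean of $U_j$ is $0$ under $q$ and $\lambda z_j\ge\lambda\kappa$ under $\pi$. So the number $n$ of positive coordinates in $S$ is $\mathrm{Bin}(s,1/2)$ under $q$. Under $\pi$ it stochastically dominates $\mathrm{Bin}(s,(1+\lambda\kappa)/2)$.

The derivative in $p$ of $P(\mathrm{Bin}(s,p)\ge\lceil s/2\rceil)$ equals $sP(\mathrm{Bin}(s-1,p)=\lceil s/2\rceil-1)$. For $0\le p-1/2\le1/(4\sqrt s)$, this is at least a constant multiple of $\sqrt s$. Hence $D=\{n<\lceil s/2\rceil\}$ gives (a).

For (b), take $D=\{\sum_{j\in S}U_j\le s\lambda\kappa/2\}$. Hoeffding's inequality bounds both $1-q(D)$ and $\pi(D)$ by $e^{-s\lambda^2\kappa^2/8}$. ∎

### A.4 Proof of Theorem 3

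Set $\varepsilon_S=\sup_\varphi\{Q_S\varphi-\Psi_c(G_S\varphi)\}$, over measurable $\varphi$ with values in $[0,1]$. This gives the upper bound in (3). Replacing $\varphi$ by $1-\varphi$ gives the lower bound. It remains to show that $\operatorname{avg}_S\varepsilon_S\to0$. Fix $d>c$, and note that $k\delta^2=O(1)$.

**Step 1: the latent variance is close to $V$.** Put

$$V^*=\frac{\delta^2}{(1-\delta/\eta)^2}\sum_j\Big(\frac1{p_j}-1\Big).$$

By Pinsker's inequality and Cauchy–Schwarz,

$$\delta^2\sum_jE_P\Big|\frac1{p_j}-\frac1{\bar p_j}\Big|\le\frac{\delta^2}{\eta^2}\sqrt{kI/2}\to0.$$

So $P(V^*>d^2)\to0$. By (2), the numbers $\alpha_S=C_S(V^*>d^2)$ satisfy $\operatorname{avg}_S\alpha_S\to0$.

**Step 2: a lognormal comparison.** Fix $S$ and work under $C_S$. We have $\Lambda:=dQ_S/dC_S=\prod_j(1+x_j)$, where

$$x_j=1\{j\notin S\}\,\frac{\delta(r_j-1)}{1-\delta r_j},\qquad|x_j|\le\frac{2\delta}\eta.$$

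Given $(U,T_{<j})$, the variable $x_j$ has mean zero. For $j\notin S$ its conditional variance is

$$v_j=\sum_{t_j}P_j\,\frac{\delta^2(r_j-1)^2}{(1-\delta)(1-\delta r_j)},$$

and $v_j=0$ for $j\in S$. Thus $\sum_jv_j\le V^*$.

Let $\tau$ be the largest $n\in\{0,\dots,k\}$ with $\sum_{j\le n}v_j\le d^2$. The event $\{j\le\tau\}$ is determined by $(U,T_{<j})$. Put $L=\prod_{j\le\tau}(1+x_j)$ and $v=\sum_{j\le\tau}v_j$. Then $C_S(L\ne\Lambda)\le\alpha_S$.

For fixed real $\theta$, Taylor expansion gives

$$E\big[(1+x_j)^{i\theta}\mid U,T_{<j}\big]\,e^{(\theta^2+i\theta)v_j/2}=1+O(\delta v_j).$$

The partial products of $(1+x_j)^{i\theta}e^{(\theta^2+i\theta)v_j/2}$ up to time $\tau$ have modulus at most $e^{\theta^2d^2/2}$. Telescoping therefore yields

$$E\big[L^{i\theta}e^{(\theta^2+i\theta)v/2}\big]=1+O(\delta),$$

uniformly in $S$.

Let $Z$ be an independent standard normal variable, and put $L'=\exp\{\sqrt{d^2-v}\,Z-(d^2-v)/2\}$. The last display gives

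$$E(LL')^{i\theta}\to e^{-(\theta^2+i\theta)d^2/2}.$$

So $LL'$ converges in law to $e^{dZ-d^2/2}$ along every sequence of sets $S$.

Since $E[L'\mid U,T]=1$, Jensen's inequality gives $E\min(L,\lambda)\ge E\min(LL',\lambda)$ for each fixed $\lambda>0$. Uniformly in $S$ and $\varphi$, it follows that

$$Q_S\varphi-\lambda C_S\varphi\le E(\Lambda-\lambda)_+=1-E\min(\Lambda,\lambda)\le E\big(e^{dZ-d^2/2}-\lambda\big)_++\lambda\alpha_S+o(1). \tag{8}$$

**Step 3: conclusion.** For $\lambda=e^{dy-d^2/2}$, the last expectation in (8) equals $\Phi(d-y)-\lambda\Phi(-y)$. The line

$$x\mapsto\lambda x+\Phi(d-y)-\lambda\Phi(-y)$$

is the tangent to $\Psi_d$ at $x=\Phi(-y)$. The function $\Psi_d$ is continuous and concave on $[0,1]$, so minima of finitely many tangents approximate it uniformly. Hence (8) implies

$$\operatorname{avg}_S\sup_\varphi\{Q_S\varphi-\Psi_d(C_S\varphi)\}\to0.$$

Because $\Psi_d$ is increasing and concave with $\Psi_d(0)=0$,

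$$\Psi_d(C_S\varphi)\le\Psi_d(G_S\varphi)+\Psi_d\big(\mathrm{TV}(C_S,G_S)\big).$$

The last term averages to $o(1)$ by Jensen's inequality and (1), since $sI/k\to0$. Finally, $\Psi_d\le\Psi_c+(d-c)/\sqrt{2\pi}$. Let $d\downarrow c$. ∎

### A.5 Proof of Theorem 4

Choose $\ell\to\infty$ with $\ell\le\log k$ and $\ell^2=o(h_k)$. Use the model (6) with $U$ uniform on $[0,\ell]$ and

$$b_j=\delta(U-m_j),\qquad m_j=E[U\mid T_{<j}].$$

This is valid for large $k$, since $\delta\ell\to0$. The construction (6) and the bound (7) use only $\bar p_j\ge\kappa$. By (7), $I=O(\ell^2)$. So $I\le h_k$ eventually, and (1) gives $\operatorname{avg}_S\mathrm{TV}(C_S,G_S)\to0$.

**Step 1: compensation mimics a shift of $U$.** Formula (6) defines kernels $P_j^u$ for all $u\in[-1,\ell]$. Direct calculation gives

$$R_j^u=\bar P_j+\frac{\delta(u-1-m_j)}{1-\delta}(\nu_j-\bar P_j).$$

The coefficient differs from that of $P_j^{u-1}$ by $O(\delta^2\ell)$. Generate $T$ with $\nu_j$ on $S$, using either $R_j^u$ or $P_j^{u-1}$ off $S$. The KL divergence between the two resulting laws is $O(k\delta^4\ell^2)=o(1)$.

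Shifting the uniform law of $U$ by one changes it by $1/\ell$ in total variation. So the $T$-marginals of $C_S$ and $Q_S$ are within $o(1)$, uniformly in $S$. With superscripts denoting marginals,

$$\operatorname{avg}_S\mathrm{TV}(Q_S^T,G_S^T)\to0. \tag{9}$$

**Step 2: two laws of large numbers.** Put

$$\hat V=\delta^2\sum_jz_j^2,\qquad D_S=\delta\sum_{j\in S}z_j.$$

Under $\mathbb G$,

$$\hat V-V=\delta^2\sum_j(z_j^2-\chi_j),\qquad D_S-V=\delta\sum_j(\xi_j-\delta)\chi_j.$$

These are martingale sums for the filtration generated by the pairs $(\xi_j,T_j)$. Their variances are $O(k\delta^3)=O(\delta)$. Conditioning on $|S|=s$ multiplies probabilities by at most $\sqrt{8s}$, and $\delta\sqrt s\to0$.

By Chebyshev's inequality and (2),

$$V,\ \hat V,\ D_S\to c^2\quad\text{in probability} \tag{10}$$

when $S$ is uniform and $T\sim G_S$. By (9), the same holds when $T\sim Q_S$.

**Step 3: both conditional laws of $U$ are nearly normal.** Draw $S$ uniformly and $(U,T)$ from $Q_S$. As in Appendix A.3, $\pi(u\mid t)\propto\prod_j(1+b_jz_j)$, and $q(u\mid t)$ omits the factors with $j\in S$.

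Expand the logarithms, uniformly in $u\in[0,\ell]$. The full sum is a quadratic in $u$ with leading coefficient $-\hat V/2$, plus $O(k\delta^3\ell^3)$. The sum over $S$ is $uD_S$, plus a term free of $u$, plus $O(s\delta^2\ell^2)$. Both errors tend to zero. When $\hat V>0$, there is thus a number $\hat u=\hat u(t)$ such that, on $[0,\ell]$,

$$\pi(u\mid t)\propto e^{-\hat V(u-\hat u)^2/2+o(1)},\qquad q(u\mid t)\propto e^{-\hat V(u-\hat u+D_S/\hat V)^2/2+o(1)}.$$

The truncation to $[0,\ell]$ is negligible. To see this, consider the event that $\hat V\ge c^2/2$ and $\hat u-D_S/\hat V\notin[\sqrt\ell,\ell-\sqrt\ell]$. On it, $q$ puts mass $1-o(1)$ within $2\sqrt\ell$ of the endpoints. But $U$ is uniform under $Q_S$, so it lies there with probability only $4/\sqrt\ell$. The event therefore has vanishing probability.

Together with (10), this gives

$$\mathrm{TV}\big(\pi(\cdot\mid T),\mathcal N(\hat u,c^{-2})\big)+\mathrm{TV}\big(q(\cdot\mid T),\mathcal N(\hat u-1,c^{-2})\big)\to0 \tag{11}$$

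in probability.

**Step 4: the outcome.** Let $Z=\Phi^{-1}(\pi([0,U]\mid T))$, and let $\epsilon$ be an independent standard normal variable. Set

$$Y=F^{-1}\Big(\Phi\big(\rho Z+\sqrt{1-\rho^2}\,\epsilon\big)\ \Big|\ T\Big).$$

Under $P$, the variable $Z$ is standard normal and independent of $T$. So this kernel reproduces $F$ and has the stated copula.

Under $Q_S$, (11) shows that the conditional distribution function of $Z$ given $T$ approaches $\Phi(\cdot+c)$ uniformly, in probability. Hence

$$\sup_{F,y,\rho}\big|Q_S(Y\le y\mid T)-\Psi_{\rho c}(F(y\mid T))\big|\to0$$

in probability. Integrate over $S$ and $T$, and apply (9), to obtain (4). ∎

### A.6 Proof of Corollary 4.2

Let $W=(\delta/c)\sum_jz_j$, and let the observed law of $Y$ given $T$ be $\mathcal N(W,1)$.

The chain rule gives $\mathrm{KL}(N_S\|G_S)=O(k\delta^2)=O(1)$. Events of vanishing $G_S$-probability therefore have vanishing $N_S$-probability. After discarding a vanishing fraction of sets, (10) thus holds under both $G_S$ and $N_S$ along every sequence of remaining sets.

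The indices in $S$ contribute $D_S/c\to c$ to $W$. For $j\notin S$, the conditional mean of $z_j$ is $0$ under $N_S$ and $-\delta\chi_j/(1-\delta)$ under $G_S$. Its conditional variance is $\chi_j+O(\delta)$ under both. Also, $\delta^2\sum_{j\notin S}\chi_j=V-\delta D_S\to c^2$.

A martingale array is asymptotically standard normal if its increments vanish uniformly and its conditional variances sum to $1+o_P(1)$ (Hall and Heyde, 1980, Chapter 3). So $W$ converges in law to $\mathcal N(c,1)$ under $N_S$, and to $\mathcal N(0,1)$ under $G_S$.

It follows that $N_S(Y\le y)\to\Phi((y-c)/\sqrt2)$. On the other hand, (4) with $\rho=1$ gives, outside a further vanishing fraction of sets,

$$Q_S(Y\le y)=E_{G_S}\Phi(y-W+c)+o(1)\to\Phi\big((y+c)/\sqrt2\big).$$

The two arguments of $\Phi$ differ by $\sqrt2\,c$. ∎

### A.7 Proof of Proposition 2

Divide $[0,1]^m$ into $n^m$ equal cubes, where $n=\lceil L\sqrt k\rceil$. Let $\tilde P$ be the uniform mixture of the laws of $T$ given the cube centers. Compare each $u$ with the center of its cube and apply the chain rule. This gives

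$$I\le E\,\mathrm{KL}\big(P(T\in\cdot\mid U)\,\|\,\tilde P\big)\le m\log n+\frac{kL^2}{4n^2}\le m\log(1+L\sqrt k)+1.\qquad∎$$
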